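\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cs}{\mathcal{S}^*}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Riemannian ascent--descent through the basin value function:\\
a short proof of convergence to basin saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimax problems that are geodesically strongly concave in a Riemannian variable and satisfy a local \L{}ojasiewicz inequality with exponent $\beta\in(1,2]$ in a Euclidean variable. The two main theorems of Dixit, Upadrashta and Cloninger assert that gradient ascent with multistep descent converges to a basin saddle point, linearly if $\beta=2$ and polynomially if $\beta<2$. We derive both rates from one scalar linear recursion, which follows from two elementary inequalities for the minimum of the objective over the basin. The proof uses no curvature estimates, needs fewer assumptions on the drift of the minimizers, and gives better rates. The initialization in the original statements requires a correction: we exhibit runs that satisfy it, leave the basin, and converge to a strict saddle of the inner problem. Our theorems cover every run that eventually stays in the basin. This condition is necessary for the conclusion, and it holds under the initialization that the original proofs use.
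\end{abstract}

\section{Introduction \& motivation}

This paper concerns the min-max problem
\[
\min_{x\in S_1}\max_{y\in S_2} f(x,y),
\]
where $S_1$ lies in a Euclidean space and $S_2$ in a Riemannian manifold. In distributionally robust optimization (DRO), $x$ is a model and $y$ parametrizes a data distribution. A transport penalty can make $f$ strongly concave in $y$. In $x$ one can only hope for local structure, such as a \L{}ojasiewicz inequality near a connected set $\cs(y)$ of local minimizers that moves with $y$.

Dixit, Upadrashta and Cloninger \cite{DUC} introduced basin saddle points as the solution concept for this setting. They alternate one Riemannian ascent step with several descent steps, and their main results \cite[Theorems 2 and 3]{DUC} give a linear rate for \L{}ojasiewicz exponent $\beta=2$ and a polynomial rate for $\beta<2$. Their proof, the only one we know, treats the ascent step as a contraction for the Riemannian distance. This requires a triangle comparison inequality, an expansion of Jacobi fields and Berger's estimate for the curvature tensor. The resulting coupled recursions are solved by eigenvalue perturbation when $\beta=2$, and by a separate nonlinear induction when $\beta<2$.

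We measure the progress of $y_k$ by the number $f_*(y_k)$, the minimum of $f(\cdot,y_k)$ over the basin. The function $f(x_k,\cdot)$ lies above $f_*$, and exceeds it at $y$ by at most $\frac L2\dist^2(x_k,\cs(y))$. So, up to an error of this size, a small gradient $\nabla_yf(x_k,y_k)$ means that $f_*(y_k)$ is nearly maximal, and a large one makes the ascent step increase $f_*$. Each statement involves a single geodesic, which is why curvature never appears.

One correction cannot be avoided. As printed, both theorems of \cite{DUC} are false: gradient descent started within $\delta/2$ of $\cs(y)$ can leave the $\delta$ basin for good (Appendix \ref{app:example}). The proof of \cite[Lemma 3]{DUC} takes the starting point to lie in a certain sublevel set, and the distance bound does not imply this. We prove the theorems for that sublevel set and, more generally, for all runs that eventually stay in the basin. No other run can converge to a basin saddle point of that basin.

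\subsection{Our contributions}
\begin{itemize}
\item In Section \ref{sec:lyap} we prove the two inequalities just described (Lemma \ref{lem:two}) and combine them into one recursion, valid for every $\beta\in(1,2]$ (Lemma \ref{lem:rec}). The only other input to the rates is the classical analysis of gradient descent under a \L{}ojasiewicz inequality, which we include (Lemma \ref{lem:fiber}).
\item For $\beta=2$, Theorem \ref{thm:linear} gives the linear rate with no assumption on the drift of $\cs(y)$ beyond the standing conditions. In \cite{DUC} the drift must have a small Lipschitz constant.
\item For $\beta<2$, Theorem \ref{thm:poly} needs only one of the two drift assumptions made in \cite{DUC}, and either one will do. The exponent we obtain for the distance to the limit is more than three times the one stated there.
\item Corollary \ref{cor:duc} determines exactly when the conclusions of \cite[Theorems 2 and 3]{DUC} hold under their printed hypotheses.
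\end{itemize}
The application to Gaussian DRO in \cite{DUC} consists of checking the standing conditions and quoting the two main theorems. We do not revisit that verification.

\paragraph{Relation to existing frameworks.}
Viewing multistep descent--ascent as an inexact gradient method on a value function is the approach of \cite{SRL,NSHLR}, in Euclidean space under a global Polyak--\L{}ojasiewicz (P\L{}) inequality. Example 3.1 of \cite{NSHLR} already exchanges the min and the max in a game that is P\L{} on one side and strongly concave on the other. The closest argument to ours is that of Yang, Kiyavash and He \cite{YKH}, who obtain linear convergence under a global two-sided P\L{} condition. We borrow the shape of their Lyapunov function, a value gap plus a multiple of the inner error. A recent Lyapunov analysis in the same setting is \cite{RMLS}. Lu and Wang \cite{LW} treat local \L{}ojasiewicz inequalities and bound the cost of finding approximate stationary points.

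The analyses in \cite{NSHLR,YKH,LW} first show that the value function has a Lipschitz or H\"older gradient. We omit this step and never differentiate $f_*$. Working with upper and lower bounds supplied by an approximate inner solution is the inexact oracle idea of Devolder, Glineur and Nesterov \cite{DGN}. Curvature independent rates for Riemannian games are known for Hamiltonian methods \cite{HMJKG} and under strong monotonicity \cite{CJLOV}. What we add is the observation that these ideas, applied to the minimum over a moving basin, give both theorems of \cite{DUC} at once.

\subsection{Notations}
We write $\dist$ for Euclidean or Riemannian distance and $\dist_H$ for Hausdorff distance. The Riemannian gradient in $y$ is $\nabla_y f$, and $\exp$ is the exponential map. Bounds written with $\co(\cdot)$ refer to $k\to\infty$. Their constants may depend on the problem, the parameters and the run.

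\section{The min-max problem and its convergence analysis}

\subsection{Problem formulation}
Let $S_1\subset\R^n$ be compact and convex. Let $S_2$ be a compact, geodesically convex subset of a Riemannian manifold $\cm$. We assume the following throughout.
\begin{itemize}
\item[\textbf{C1.}] $f$ is of class $\mathcal C^2$ near $S_1\times S_2$.
\item[\textbf{C2.}] Each $f(x,\cdot)$ is $\mu$-strongly concave along geodesics in $S_2$, where $\mu>0$, and its maximizer over $S_2$ is an interior point.
\item[\textbf{C3.}] There are $\beta\in(1,2]$ and $\delta,C_\beta>0$ with these properties for all $y\in S_2$.
\begin{itemize}
\item[\textbf{a.}] Some connected component of the critical set of $f(\cdot,y)$ in $\operatorname{int}S_1$ consists of local minima. We call such a component \emph{minimizing}.
\item[\textbf{b.}] For each minimizing component $\cs(y)$, the \emph{basin} $T(y)=\{x:\dist(x,\cs(y))\le\delta\}$ lies in $S_1$. With
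\[
f_*(y)=\min_{x\in T(y)}f(x,y),\qquad e(x,y)=f(x,y)-f_*(y),\qquad
\varphi(t)=\tfrac{\beta}{\beta-1}\,C_\beta^{-1/\beta}\,t^{(\beta-1)/\beta},
\]
every $x\in T(y)$ satisfies
\begin{equation}\label{eq:loj}
C_\beta\, e(x,y)\le\norm{\nabla_xf(x,y)}^\beta,\qquad \dist(x,\cs(y))\le\varphi(e(x,y)).
\end{equation}
\item[\textbf{c.}] For each minimizing component over $y$ and each $y'\in S_2$, some minimizing component over $y'$ is at Hausdorff distance less than $\delta/4$ from it.
\item[\textbf{d.}] Distinct critical components over $y$ are at distance at least $2\delta$.
\end{itemize}
\item[\textbf{C4.}] On $S_1\times S_2$, the maps $f$, $\nabla_xf$ and $\nabla_yf$ are $L$-Lipschitz in each variable, with tangent vectors compared by parallel transport along geodesics. Also $\norm{\nabla_yf}\le L$.
\end{itemize}
These are the conditions of \cite{DUC} with the parts we do not need removed, among them the curvature bounds and the Lipschitz bounds on $\exp$. The inequalities \eqref{eq:loj} are a rearrangement of the chain in their \textbf{C3b}, and the inclusion $T(y)\subset S_1$ is implicit in their definition of $f_*$. Conditions \textbf{C2} and \textbf{C4} force $\mu\le L$.

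\begin{defn}[Basin saddle point \cite{DUC}]
An interior point $(x^*,y^*)$ of $S_1\times S_2$ is a \emph{basin saddle point} if $x^*$ belongs to a minimizing component $\cs(y^*)$ and
\[
f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)\qquad\text{for all } x\in T(y^*),\ y\in S_2 .
\]
\end{defn}

Fix one minimizing component, for instance the one near the initial point. From now on $\cs(y)$ denotes the minimizing component over $y$ within Hausdorff distance $\delta/4$ of it, which exists by \textbf{C3c} and is unique by \textbf{C3d}. We call this family the \emph{branch}. It satisfies
\begin{equation}\label{eq:branch}
\dist_H(\cs(y),\cs(y'))<\delta/4\qquad\text{for all }y,y'\in S_2 .
\end{equation}
Indeed, the component over $y'$ that \textbf{C3c} attaches to $\cs(y)$ is within $3\delta/4$ of $\cs(y')$, so the two coincide by \textbf{C3d}. On $\cs(y)$ the gradient $\nabla_xf$ vanishes, and hence so does $e$, by \eqref{eq:loj}. Therefore \textbf{C4} gives, for $x\in S_1$,
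\begin{equation}\label{eq:quad}
\norm{\nabla_xf(x,y)}\le L\dist(x,\cs(y)),\qquad e(x,y)\le\tfrac L2\dist^2(x,\cs(y)).
\end{equation}

\subsection{Contraction bounds for gradient descent along a fiber}\label{sec:fiber}
The descent step size is always $h_2\in(0,1/L]$. When $\beta=2$ we put
\[
\kappa=2L/C_\beta,\qquad \lambda=1-h_2C_\beta/2 .
\]
In that case $\varphi(Lt^2/2)=\sqrt\kappa\,t$, so \eqref{eq:loj} and \eqref{eq:quad} give $\kappa\ge1$ and hence $0\le\lambda<1$. The next lemma collects classical facts \cite{Polyak,AMA,AB}.

\begin{lem}\label{lem:fiber}
Fix $y\in S_2$ and $J\ge1$. Let $u_{j+1}=u_j-h_2\nabla_xf(u_j,y)$ and $e_j=e(u_j,y)$.
\begin{itemize}
\item[a.] If $u_0\in T(y)$ and $\varphi(e_0)<\delta$, then $u_j\in T(y)$ for all $j$.
\item[b.] If $u_0,\dots,u_J\in T(y)$, then $\norm{u_J-u_0}\le2\varphi(e_0)$ and
\[
\varphi(e_J)\le
\begin{cases}
\lambda^{J/2}\varphi(e_0), & \beta=2,\\
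c\,J^{-(\beta-1)/(2-\beta)}, & \beta<2,
\end{cases}
\]
where $c$ depends only on $\beta$, $C_\beta$ and $h_2$.
\end{itemize}
\end{lem}
Appendix \ref{app:fiber} gives the proof.

\subsection{Riemannian gradient ascent with multistep descent}\label{sec:alg}
A \emph{run} of the method of \cite{DUC} is a sequence generated by
\begin{align*}
y_{k+1}&=\exp_{y_k}\big(h_1\nabla_yf(x_k,y_k)\big),\\
u_{k,0}&=x_k,\qquad u_{k,j+1}=u_{k,j}-h_2\nabla_xf(u_{k,j},y_{k+1}),\qquad x_{k+1}=u_{k,J_k}.
\end{align*}

\begin{defn}[Confined run]
A run is \emph{confined} if, for all large $k$, the ascent geodesic from $y_k$ to $y_{k+1}$ lies in $S_2$ and the points $u_{k,0},\dots,u_{k,J_k}$ lie in $T(y_{k+1})$.
\end{defn}

Thus a confined run eventually stays where \textbf{C2} and \textbf{C3} say something about $f$. The following lemma relates this to the initialization through the sublevel sets
\[
W(y)=\{x\in T(y):\varphi(e(x,y))\le\delta/2\}.
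\]
It is not used in the proofs of the rates.

\begin{lem}\label{lem:conf}
\begin{itemize}
\item[a.] A run that converges to a basin saddle point on the branch is confined.
\item[b.] Let $\cb\subseteq S_2$ be a closed geodesic ball with center $\bar y$ and radius $R$. Suppose that $y_K\in\operatorname{int}\cb$ and $x_K\in W(y_K)$ for some $K$, and that $L^2h_1<\mu R/2$ and $\varphi(2L^2h_1)<\delta/2$. For $k\ge K$, suppose that the maximizer of $f(x_k,\cdot)$ is within $\mu R/(2L)$ of $\bar y$, and that
\[
\lambda^{J_k}\le\tfrac14\quad\text{if }\beta=2,\qquad\qquad c\,J_k^{-(\beta-1)/(2-\beta)}\le\tfrac\delta2\quad\text{if }\beta<2 .
\]
Then the run is confined.
\end{itemize}
\end{lem}
Appendix \ref{app:alg} gives the proof.

\begin{rem}\label{rem:init}
Apart from asking for small $h_1$ and large $J_k$, part b makes two assumptions, and the proofs in \cite{DUC} rely on both. The set $W(y)$ is the set $W$ in the proof of their Lemma 3, where the initial point is asserted to belong to it. The footnote to the proof of their Theorem 2 takes $S_2$ to be a geodesic ball with the maximizers sufficiently close to its center. By \eqref{eq:quad}, one can ensure $x_K\in W(y_K)$ by shrinking the initial radius. For $\beta=2$ it is enough to replace $\delta/2$ by $\delta/(2\sqrt\kappa)$.
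\end{rem}

\subsection{Two inequalities and a Lyapunov recursion}\label{sec:lyap}
Along a run we write
\[
v_k=\norm{\nabla_yf(x_k,y_k)},\qquad d_k=\dist(x_k,\cs(y_k)),\qquad r_k=\dist(x_k,\cs(y_{k+1})),
\]
\[
\Delta_k=\sup_{y\in S_2}f_*(y)-f_*(y_k),\qquad V_k=\max_{y\in S_2}f(x_k,y)-f_*(y_k).
\]
The $k$th inner loop starts at distance $r_k$ from the minimizers and ends at distance $d_{k+1}$. The quantity $V_k$ is the duality gap by which \cite{DUC} measures convergence.

\begin{lem}\label{lem:two}
Consider a confined run with $Lh_1\le1$. For all large $k$ with $d_k\le\delta/2$,
\begin{align}
0\le\Delta_k\le V_k&\le\frac{v_k^2}{2\mu}+\frac L2d_k^2,\label{eq:gap}\\
\Delta_{k+1}&\le\Delta_k-\frac{h_1}2v_k^2+\frac L2r_k^2.\label{eq:ascent}
\end{align}
\end{lem}
\begin{proof}
Let $y\in S_2$ and $t=\dist(y_k,y)$. By \eqref{eq:branch} we have $x_k\in T(y)$. Strong concavity and \eqref{eq:quad} give
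\[
f_*(y)\le f(x_k,y)\le f(x_k,y_k)+v_kt-\frac\mu2t^2\le f_*(y_k)+\frac L2d_k^2+\frac{v_k^2}{2\mu}.
\]
Taking the supremum over $y$ proves \eqref{eq:gap}. Next, \eqref{eq:quad} and Taylor's formula along the ascent geodesic give
\[
f_*(y_{k+1})+\frac L2r_k^2\ge f(x_k,y_{k+1})\ge f(x_k,y_k)+h_1v_k^2-\frac L2h_1^2v_k^2\ge f_*(y_k)+\frac{h_1}2v_k^2,
\]
which is \eqref{eq:ascent}.
\end{proof}

To close the recursion we need to know how far the ascent step moves the minimizers, and how much of that distance the inner loop recovers. These are the two hypotheses in \eqref{eq:hyp}.

\begin{lem}\label{lem:rec}
Let $A\ge1$, $D\ge0$, $Lh_1\le1$ and $8LD^2h_1\le1$. Suppose that for all large $k$ a confined run satisfies $d_k\le\delta/2$ and
\begin{equation}\label{eq:hyp}
r_k\le Ad_k+Dh_1v_k,\qquad 10A^2d_{k+1}^2\le r_k^2+\varepsilon_k,
\end{equation}
where $\varepsilon_k\ge0$. Then $E_k=\Delta_k+5LA^2d_k^2$ satisfies, for all large $k$,
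\begin{equation}\label{eq:rec}
E_{k+1}\le\Big(1-\frac{\mu h_1}2\Big)E_k+\frac L2\varepsilon_k,
\end{equation}
and $V_k=\co(E_k+\varepsilon_k)$. If the tails $\tau_k=\sum_{j\ge k}(E_j+\varepsilon_j)^{(\beta-1)/\beta}$ are finite, then the run converges to a basin saddle point on the branch, and its distance to the limit is $\co(\tau_k)$.
\end{lem}
Appendix \ref{app:lyap} gives the proof.

\subsection{Main theorems}\label{sec:main}

\begin{theorem}\label{thm:linear}
Assume \textbf{C1--C4} with $\beta=2$. Let $8L\kappa^2h_1\le1$, and let $J_k=J$ with $10\kappa^3\lambda^J\le1$. Then every confined run converges to a basin saddle point $(x^*,y^*)$ on the branch, and
\[
V_k=\co\big((1-\mu h_1/2)^{k}\big),\qquad
\norm{x_k-x^*}+\dist(y_k,y^*)=\co\big((1-\mu h_1/2)^{k/2}\big).
\]
\end{theorem}

\begin{theorem}\label{thm:poly}
Assume \textbf{C1--C4} with $\beta\in(1,2)$. Let $Lh_1\le1$ and $J_k\ge\lfloor k^{2\alpha/(\beta-1)^2}\rfloor$, where
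\[
s:=\frac{4\alpha}{\beta(2-\beta)}>1 .
\]
Consider a confined run that satisfies, for all large $k$, one of the two drift conditions
\begin{align}
\dist_H(\cs(y_k),\cs(y_{k+1}))&\le B\,d_k,\label{eq:growth}\\
\dist_H(\cs(y_k),\cs(y_{k+1}))&\le D_\beta\dist(y_k,y_{k+1}),\label{eq:lip}
\end{align}
with a constant $B\ge0$ or $D_\beta\ge0$. If only \eqref{eq:lip} is assumed, let also $8LD_\beta^2h_1\le1$. Then the run converges to a basin saddle point $(x^*,y^*)$ on the branch, and
\[
V_k=\co\big(k^{-s\beta/(\beta-1)}\big),\qquad \norm{x_k-x^*}+\dist(y_k,y^*)=\co\big(k^{1-s}\big).
\]
\end{theorem}

For comparison, we recall the original statements. Both assume $Lh_2<1$ and take $h_1$ sufficiently small.
\begin{itemize}
\item \cite[Theorem 2]{DUC} has $\beta=2$. With $\omega=2L^3/((1-Lh_2/2)C_\beta)$, it assumes $d_0\le\delta/2$, the bound $\kappa^2\lambda^{J/2}<\omega h_1\ll1$, and \eqref{eq:lip} with $0<D_\beta<\mu/\omega$. It asserts the rate $\co(a^k)$ for an explicit $a\ge1-h_1(\mu-\omega D_\beta)/4$.
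\item \cite[Theorem 3]{DUC} has $\beta<2$ and $J_k=k^{2\alpha/(\beta-1)^2}$. It assumes both \eqref{eq:growth} and \eqref{eq:lip}. At some large time $K_0$ it requires $d_{K_0}\le\min\{\delta/2,\,C_\beta^{1/\beta}/L-c'h_1^{\beta-1}\}$, for an explicit constant $c'$. It asserts the rate $\co(k^{-s_0})$, where $\theta=\beta(\beta-1)/2$ and $s_0=\alpha/(1-(\beta-1)^2\theta)$ is assumed to exceed $1$.
\end{itemize}

\begin{cor}\label{cor:duc}
Under the hypotheses of \cite[Theorem 2]{DUC} or \cite[Theorem 3]{DUC}, a run converges to a basin saddle point on the branch if and only if it is confined. In that case the rate asserted there holds both for $V_k$ and for the distance to the limit. In particular, both theorems hold under the two assumptions of Remark \ref{rem:init}, with $K=0$ and $K=K_0$ respectively.
\end{cor}
Theorems \ref{thm:linear} and \ref{thm:poly} and Corollary \ref{cor:duc} are proved in Appendix \ref{app:main}.

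\section{Conclusion \& future work}
Both rates for Riemannian ascent--descent follow from the recursion \eqref{eq:rec}. When $\beta=2$ the inner loop contracts and the recursion has no forcing term. When $\beta<2$ the forcing term is the squared accuracy of the inner loop. We have not optimized constants or exponents. It would be interesting to know how slowly $J_k$ may grow when $\beta<2$, and whether decreasing ascent steps can replace the drift condition in Theorem \ref{thm:poly}.

\appendix

\section{Proofs for section \ref{sec:fiber}}\label{app:fiber}
\subsection{Proof of Lemma \ref{lem:fiber}}
\begin{proof}
Write $g_j=\nabla_xf(u_j,y)$. If $0\le t\le h_2$ and both $u_j$ and $u_j-tg_j$ lie in $S_1$, then \textbf{C4} gives
\begin{equation}\label{eq:descent}
e(u_j-tg_j,y)\le e_j-\tfrac t2\norm{g_j}^2 .
\end{equation}

\textbf{Part a.} Suppose that $u_j\in T(y)$ and $e_j\le e_0$. A point $u$ of the segment $[u_j,u_{j+1}]$ at distance exactly $\delta$ from $\cs(y)$ would satisfy $\delta\le\varphi(e(u,y))\le\varphi(e_0)<\delta$, by \eqref{eq:loj} and \eqref{eq:descent}. So the segment stays in $T(y)$, and $e_{j+1}\le e_0$. The claim follows by induction.

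\textbf{Part b.} The sequence is constant once $e_j=0$. While $e_j>0$, concavity of $\varphi$, the identity $\varphi'(t)=(C_\beta t)^{-1/\beta}$, \eqref{eq:descent} and \eqref{eq:loj} give
\[
\varphi(e_j)-\varphi(e_{j+1})\ge(C_\beta e_j)^{-1/\beta}\,\tfrac{h_2}2\norm{g_j}^2\ge\tfrac12\norm{u_{j+1}-u_j}.
\]
Summing proves the bound on $\norm{u_J-u_0}$. The same two inequalities give $e_j-e_{j+1}\ge\frac{h_2}2(C_\beta e_j)^{2/\beta}$. For $\beta=2$ this reads $e_{j+1}\le\lambda e_j$, as required. For $\beta<2$ we may assume $e_J>0$. With $\nu=2/\beta-1$, convexity of $t^{-\nu}$ yields
\[
e_{j+1}^{-\nu}-e_j^{-\nu}\ge\nu e_j^{-2/\beta}(e_j-e_{j+1})\ge b:=\tfrac12\nu h_2C_\beta^{2/\beta}.
\]
Hence $e_J\le(bJ)^{-1/\nu}$, which is the claim with $c=\varphi(b^{-1/\nu})$.
\end{proof}

\section{Proofs for section \ref{sec:alg}}\label{app:alg}
\subsection{Proof of Lemma \ref{lem:conf}}
\begin{proof}
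\textbf{Part a.} Both partial gradients vanish at the limit $(x^*,y^*)$. The ascent geodesics therefore shrink to the interior point $y^*$, and eventually lie in $S_2$. By \eqref{eq:branch}, $\dist(x_k,\cs(y_{k+1}))\le\norm{x_k-x^*}+\delta/4$, so $x_k\in T(y_{k+1})$ for large $k$. Then $e(x_k,y_{k+1})\to0$ by \eqref{eq:loj}, and Lemma \ref{lem:fiber}a applies.

\textbf{Part b.} Suppose that $y_k\in\operatorname{int}\cb$ and $x_k\in W(y_k)$. We show that step $k$ stays in the required sets and that these two properties pass to $k+1$.

Let $\gamma(t)=\exp_{y_k}(t\nabla_yf(x_k,y_k))$. Suppose that $\gamma$ first meets $\partial\cb$ at a time $t\le h_1$, and let $N$ be the outward radial unit vector there, so that $\langle\dot\gamma(t),N\rangle\ge0$. The assumption on the maximizer gives $\norm{\nabla_yf(x_k,\bar y)}\le\mu R/2$. Strong concavity along the radius then gives
\[
\langle\nabla_yf(x_k,\gamma(t)),N\rangle\le\mu R/2-\mu R=-\mu R/2 .
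\]
But $\dot\gamma(t)$ is the parallel transport of $\nabla_yf(x_k,y_k)$, so it differs from $\nabla_yf(x_k,\gamma(t))$ by at most $L^2h_1<\mu R/2$. This is a contradiction, so the ascent geodesic stays in $\operatorname{int}\cb$.

By \eqref{eq:loj} and \eqref{eq:branch}, $x_k\in T(y_{k+1})$. Since $\dist(y_k,y_{k+1})\le Lh_1$, the ascent step changes each value $f(x,\cdot)$ by at most $L^2h_1$. Any $p\in\cs(y_{k+1})$ lies in $T(y_k)$, so $f_*(y_k)\le f(p,y_k)\le f_*(y_{k+1})+L^2h_1$. As $\varphi$ is increasing and subadditive,
\[
\varphi(e(x_k,y_{k+1}))\le\varphi(e(x_k,y_k))+\varphi(2L^2h_1)<\delta .
\]
By Lemma \ref{lem:fiber}a the inner iterates stay in $T(y_{k+1})$. By Lemma \ref{lem:fiber}b and the assumption on $J_k$, we get $x_{k+1}\in W(y_{k+1})$.
\end{proof}

\section{Proofs for section \ref{sec:lyap}}\label{app:lyap}
\subsection{Proof of Lemma \ref{lem:rec}}
\begin{proof}
\textbf{The recursion.} By \eqref{eq:hyp} and the bound on $h_1$, we have $Lr_k^2\le2LA^2d_k^2+\frac{h_1}4v_k^2$. So \eqref{eq:ascent} and the second inequality in \eqref{eq:hyp} give
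\begin{equation}\label{eq:step}
E_{k+1}\le\Delta_k-\frac{h_1}2v_k^2+Lr_k^2+\frac L2\varepsilon_k
\le\Delta_k+2LA^2d_k^2-\frac{h_1}4v_k^2+\frac L2\varepsilon_k .
\end{equation}
By \eqref{eq:gap}, $v_k^2\ge2\mu\Delta_k-\mu Ld_k^2$. Since $\mu h_1\le1\le A$, it follows that
\[
E_{k+1}\le\Big(1-\frac{\mu h_1}2\Big)\Delta_k+\frac94LA^2d_k^2+\frac L2\varepsilon_k .
\]
This implies \eqref{eq:rec}, because $\frac94\le5(1-\mu h_1/2)$.

\textbf{Convergence.} As $E_{k+1}\ge0$, \eqref{eq:step} shows that $v_k^2=\co(E_k+\varepsilon_k)$. The same bound holds for $d_k^2$ by the definition of $E_k$, for $r_k^2$ by \eqref{eq:hyp}, and for $V_k$ by \eqref{eq:gap}. Suppose now that the tails $\tau_k$ are finite, so that $E_k+\varepsilon_k\to0$. Lemma \ref{lem:fiber}b, \eqref{eq:quad} and the inequality $(\beta-1)/\beta\le1/2$ give
\[
\norm{x_{k+1}-x_k}+\dist(y_k,y_{k+1})\le2\varphi(Lr_k^2/2)+h_1v_k=\co\big((E_k+\varepsilon_k)^{(\beta-1)/\beta}\big).
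\]
So the run is Cauchy, and lies within $\co(\tau_k)$ of its limit $(x^*,y^*)\in S_1\times S_2$.

\textbf{The limit.} Both partial gradients vanish at $(x^*,y^*)$, since $v_k\to0$ and $\norm{\nabla_xf(x_k,y_k)}\le Ld_k\to0$. By \textbf{C2}, $y^*$ is the unique maximizer of $f(x^*,\cdot)$ and is interior. From $d_k\to0$ and \eqref{eq:branch} we get $x^*\in T(y^*)$. Then \eqref{eq:loj} gives $f(x^*,y^*)=f_*(y^*)$ and $x^*\in\cs(y^*)$. Thus $(x^*,y^*)$ is a basin saddle point.
\end{proof}

\section{Proofs for section \ref{sec:main}}\label{app:main}
\subsection{Proof of Theorem \ref{thm:linear}}
\begin{proof}
For large $k$ we have $x_k\in T(y_{k+1})$, so \eqref{eq:loj}, \eqref{eq:quad} and \textbf{C4} give
\[
r_k\le\frac2{C_\beta}\norm{\nabla_xf(x_k,y_{k+1})}\le\kappa(d_k+h_1v_k).
\]
Lemma \ref{lem:fiber}b gives $d_{k+1}\le\lambda^{J/2}\varphi(Lr_k^2/2)=\sqrt{\kappa\lambda^J}\,r_k$. Hence $10\kappa^2d_{k+1}^2\le r_k^2\le\delta^2$, and in particular $d_{k+1}\le\delta/2$. So Lemma \ref{lem:rec} applies with $A=D=\kappa$ and $\varepsilon_k=0$. By \eqref{eq:rec}, $E_k=\co((1-\mu h_1/2)^k)$, and therefore $\tau_k=\co((1-\mu h_1/2)^{k/2})$.
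\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}
\begin{proof}
We have $r_k\le d_k+\dist_H(\cs(y_k),\cs(y_{k+1}))$. So the first inequality in \eqref{eq:hyp} holds with $(A,D)=(1+B,0)$ under \eqref{eq:growth}, and with $(A,D)=(1,D_\beta)$ under \eqref{eq:lip}. The second holds with $\varepsilon_k=10A^2d_{k+1}^2$. By Lemma \ref{lem:fiber}b,
\[
d_{k+1}^2\le c^2J_k^{-2(\beta-1)/(2-\beta)}=\co(k^{-m}),\qquad m=\frac{4\alpha}{(\beta-1)(2-\beta)}=\frac{s\beta}{\beta-1}.
\]
In particular $d_k\le\delta/2$ for large $k$, the sequence $E_k$ is bounded, and Lemma \ref{lem:rec} applies. Iterating \eqref{eq:rec} from $\lfloor k/2\rfloor$ to $k$ gives
\[
E_k=\co\big((1-\mu h_1/2)^{k/2}\big)+\co(k^{-m})=\co(k^{-m}).
\]
Hence $V_k=\co(k^{-m})$ and $\tau_k=\co\big(\sum_{j\ge k}j^{-s}\big)=\co(k^{1-s})$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:duc}}
\begin{proof}
Confinement is necessary by Lemma \ref{lem:conf}a. Conversely, let the run be confined.

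For $\beta=2$, let $h_1$ be so small that $8L\kappa^2h_1\le1$ and $\omega h_1\le1/4$. Then $10\kappa^3\lambda^J\le10(\kappa^2\lambda^{J/2})^2<1$, so Theorem \ref{thm:linear} applies. Its rate satisfies $\sqrt{1-\mu h_1/2}\le1-\mu h_1/4<a$.

For $\beta<2$ we have $\theta<1$, so $\beta(2-\beta)=1-(\beta-1)^2<1-(\beta-1)^2\theta$. Thus $s>4s_0>4$, and Theorem \ref{thm:poly} applies through \eqref{eq:growth} for every $h_1\le1/L$. Its exponents satisfy $s\beta/(\beta-1)>s-1>3s_0$.

The last assertion follows from Lemma \ref{lem:conf}b, since $h_1$ is small. The condition on $J_k$ there holds for $\beta=2$ because $\lambda^J\le1/10$, and for $\beta<2$ because $K_0$ is large.
\end{proof}

\section{An example on the initialization}\label{app:example}
We show that the printed hypotheses of \cite[Theorems 2 and 3]{DUC} do not imply their conclusions. Let $S_1=[-200,200]^2$, $S_2=[-1,1]\subset\cm=\R$, and $f(x,y)=F(x)-y^2/2$, where
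\[
F(u,w)=P(u-5w^3)+Q(w),\qquad P(t)=\frac{t^2}2-\frac{t^3}{300},\qquad Q(w)=\frac{(w-1)^2(2w+1)}6 .
\]

\textbf{The conditions hold.} Since $P'(t)=t(1-t/100)$ and $Q'(w)=w(w-1)$, the critical points of $F$ are $(0,0)$, $(5,1)$, $(100,0)$ and $(105,1)$. All are nondegenerate, and only $(5,1)$ is a local minimum. Take $\delta=5/2$. The critical points are at least $\sqrt{26}>2\delta$ apart. They do not depend on $y$, so every drift condition holds.

On the closed disc $T$ of radius $\delta$ about $(5,1)$ we have $t:=u-5w^3<25$, so $P(t)\ge\frac5{12}t^2$. Where $w\ge0$ we have $Q(w)\ge0$, with equality only at $w=1$. Where $w<0$ we have $t\ge5/2$ and $Q(w)\ge Q(-3/2)$, so $F\ge\frac{125}{48}-\frac{25}{12}>0$. Thus $F>0$ and $\nabla F\ne0$ on $T$ except at the center, which is a nondegenerate minimum with $F=0$. By compactness, $F$ and $\norm{\nabla F}^2$ are both comparable on $T$ to the squared distance from the center. So for each $\beta\in(1,2]$, \eqref{eq:loj} holds with a small enough $C_\beta$. The remaining standing conditions of \cite{DUC} hold with $\mu=1$ and $L$ large.

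\textbf{The conclusions fail.} Start at $y_0=0$, so that $y_k=0$ for all $k$. We have $\nabla F(u,0)=(P'(u),0)$. For $h_2<1/L\le1$, a descent step therefore maps the segment $(0,100)\times\{0\}$ bijectively onto itself, and every orbit in the segment tends to the strict saddle $(0,0)$. The segment contains the point $(5,0)$, at distance $1<\delta/2$ from the minimum. The run with $x_0=(5,0)$ contradicts \cite[Theorem 2]{DUC} for every choice of $h_1$ and $J$.

For \cite[Theorem 3]{DUC}, take any $K_0$ and choose $x_0$ on the segment so that $x_{K_0}=(5,0)$. To meet the additional bound on $d_{K_0}$, replace $F$ by $\sigma^2F(\cdot/\sigma)$ and $S_1$ by $\sigma S_1$, with $0<\sigma<\min\{1,C_\beta^{1/\beta}/L\}$. This multiplies $\delta$ and the iterates $x_k$ by $\sigma$. The constants $L$ and $C_\beta$ remain valid, because $\sigma<1$ and $\beta\le2$. Now $d_{K_0}=\sigma$ satisfies the bound for all small $h_1$, and $x_k$ still converges to the strict saddle.

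\end{document}
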